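# Beyond Parametric Couplings: A Unique Factorization Theorem for Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MMCL) appears to disentangle the latent factors that link two modalities. Existing guarantees need a parametric coupling, or smooth mixing together with rank or sparsity conditions. We show that the factors are determined without such assumptions. Every pair of modalities with finite mutual information and no exactly shared variable is, apart from modality-specific noise, a product of at most countably many independent *prime* pairs. The primes are unique, with one exception: Gaussian pairs of equal correlation can be rotated into each other. The mixing maps need only be measurable, and the factors may be discrete, continuous or infinite-dimensional. Neither hypothesis can be dropped. We prove a second uniqueness theorem for factors that are dependent within each modality, and its hypothesis holds whenever a CLIP model fits the data exactly. Finally, we show that optimal CLIP embeddings are linear mixtures of single-factor features, and that near-optimal encoders with an independence penalty converge to the primes.

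## 1 Introduction

Models such as CLIP (Radford et al., 2021) learn from paired data by contrasting true pairs with mismatched ones. Identifiability analysis asks which latent variables this can recover. Liu et al. (2026) describe paired data by two latent coupled variables joined by an undirected edge. They analyze a von Mises–Fisher coupling on a sphere and an exponential coupling on a convex body, both with a uniform prior. They also find that independent component analysis (ICA) extracts interpretable factors from real CLIP embeddings, and they name the parametric assumptions as a main limitation. Appendix A reviews related work.

The underlying question is whether an arbitrary paired distribution has well-defined latent factors at all. For one linearly mixed view, Comon (1994) gave the answer: independent sources are unique unless two are Gaussian. For one nonlinearly mixed view, uniqueness fails completely (Hyvärinen and Pajunen, 1999). For two nonlinearly mixed views, the literature assumes that the factors exist and gives sufficient conditions for recovering them. We prove that they exist and determine the exact ambiguity. The contributions are as follows.

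- *Unique Factorization (Sec. 4.1).* Paired data factor into independent primes, uniquely up to rotations of equally correlated Gaussian pairs. No smoothness, moment, dimension or variability assumption is made.
- *Dependent Factors (Sec. 4.2).* The decomposition of a coupling into undirected edges is unique under an aperiodicity condition, for arbitrary positive priors within each modality.
- *Guarantees for MMCL (Sec. 5).* Linear unmixing of optimal CLIP embeddings separates the factors. Approximate optima with an independence penalty separate them in the limit, even if no finite-dimensional embedding is optimal.
- *Sharpness (Sec. 6).* Examples show that the hypotheses cannot be removed.

## 2 Generative Model: Latent Coupled Variables Without Parametric Form

Random variables take values in standard Borel spaces, and σ-fields are taken modulo null sets. We write $u\simeq v$ when each is almost surely a measurable function of the other. The observed pair $(\mathbf x,\mathbf t)$ has law $P$, marginals $P_x,P_t$ and mutual information $I$.

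**Latent coupled variables.** In the latent partial causal model, $\mathbf x=\mathbf g_x(\mathbf z_x,\mathbf m_x)$ and $\mathbf t=\mathbf g_t(\mathbf z_t,\mathbf m_t)$, with invertible $\mathbf g_x,\mathbf g_t$ and modality-specific $\mathbf m_x,\mathbf m_t$. We retain only two consequences:

- $\mathbf z_x$ is a measurable function of $\mathbf x$, and $\mathbf z_t$ of $\mathbf t$;
- $\mathbf x-\mathbf z_x-\mathbf z_t-\mathbf t$ is a Markov chain.

Any such $(\mathbf z_x,\mathbf z_t)$ is a *model* of $P$. Put
$$Kh=\mathbb E[h(\mathbf t)\mid\mathbf x],\qquad \mathcal X=\sigma(\operatorname{ran}K),\qquad \mathcal T=\sigma(\operatorname{ran}K^*),$$
where $K:L^2(P_t)\to L^2(P_x)$. Thus $\mathcal X$ is generated by the conditional law of $\mathbf t$ given $\mathbf x$. The Markov property says that $\sigma(\mathbf z_x)\supseteq\mathcal X$ and $\sigma(\mathbf z_t)\supseteq\mathcal T$. A model is *minimal* if both are equalities, so that everything irrelevant to the other modality is assigned to $\mathbf m_x$ or $\mathbf m_t$.

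**Definition 1 (Independent factors).** A *factorization* is a minimal model $\mathbf z_x=(z_{x,i})_i$, $\mathbf z_t=(z_{t,i})_i$, with at most countably many indices, in which the pairs $(z_{x,i},z_{t,i})$ are mutually independent. Constant pairs are *trivial* and are not counted. A nontrivial factor is *prime* if it has no factorization into two nontrivial factors. It is *Gaussian with correlation* $\rho\in(0,1)$ if $z_{x,i}\simeq\gamma_x$ and $z_{t,i}\simeq\gamma_t$, where $(\gamma_x,\gamma_t)$ is standard bivariate normal with correlation $\rho$.

Each pair has an arbitrary law. It may arise from either causal direction, from a confounder, or from a mixture of these.

**Definition 2 (Dependent factors).** An *edge decomposition* is a minimal model with finitely many components whose law has density
$$a(\mathbf z_x)\,b(\mathbf z_t)\exp\sum_{i=1}^k\phi_i(z_{x,i},z_{t,i})\tag{1}$$
with respect to a product of probability measures $\bigotimes_i\mu_i\otimes\bigotimes_i\nu_i$. Here $a,b>0$ and the $\phi_i$ are arbitrary finite measurable functions. One decomposition *refines* another if, up to $\simeq$, the second is obtained by grouping edges of the first. A decomposition with no proper refinement is *irreducible*.

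The functions $a,b$ allow any dependence with positive density inside a modality, including selection bias. In both definitions minimality is only a normalization. It is achieved by *trimming* each component separately to the part that matters to its partner (Lemma 1 and Appendix D).

## 3 A First Look: What the MMCL Loss Determines

For a bounded similarity score $s(\mathbf x,\mathbf t)$, the normalized large-batch MMCL loss is (Liu et al., 2026, Theorem 3.1)
$$\mathcal L(s)=-2\,\mathbb E_Ps+\mathbb E_{P_x}\log\mathbb E_{P_t}e^{s}+\mathbb E_{P_t}\log\mathbb E_{P_x}e^{s}.$$
The following fact is standard (see Poole et al., 2019). A proof is in Appendix B.

**Proposition 3.1.** We have $\inf_s\mathcal L(s)=-2I$. A score attains the infimum exactly when $s=\log r+\text{const}$, where $r=dP/d(P_x\otimes P_t)$.

This motivates two assumptions.

- **(A1)** The density ratio $r$ exists, that is, $P\ll P_x\otimes P_t$.
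- **(A2)** No variable is exactly shared: if $f(\mathbf x)=h(\mathbf t)$ almost surely, then both are constant.

Assumption (A1) holds whenever $I<\infty$, that is, whenever the loss is bounded below. Assumption (A2) says that the common part of Gács and Körner (1973) is trivial. It holds whenever $r>0$, but it also allows $r$ to vanish.

## 4 From Couplings to Primes: Identifiability Guarantees

### 4.1 Identifiability Analysis for Independent Factors

**Theorem 4.1 (Unique factorization).** Assume (A1) and (A2).

1. There is a factorization into at most countably many primes. Every factorization is obtained by grouping the factors of a prime factorization.
2. Any two prime factorizations have the same non-Gaussian factors: after a relabeling, $\hat z_{x,i}\simeq z_{x,i}$ and $\hat z_{t,i}\simeq z_{t,i}$.
3. For each $\rho$, they have the same finite number $n_\rho$ of Gaussian factors with correlation $\rho$. The vectors of normal coordinates of these factors satisfy $\hat{\boldsymbol\gamma}_x=O\boldsymbol\gamma_x$ and $\hat{\boldsymbol\gamma}_t=O\boldsymbol\gamma_t$ for one orthogonal matrix $O$. Every orthogonal $O$ occurs.

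In particular, the primes are component-wise identifiable **if and only if** $n_\rho\le1$ for every $\rho$.

The proof is in Appendix C.

**Why two views suffice.** The proof constructs from $P$ alone a linear space of features that generates the coupled variables and splits as a direct sum under *every* factorization. Competing nonlinear factorizations then become orthogonal projections of one Hilbert space. These projections commute outside a Gaussian subspace.

**Corollary 1 (Scalar factors).** Consider a model with $k<\infty$ independent pairs. Suppose each $z_{x,i}$ has a law equivalent to Lebesgue measure on an interval, and $z\mapsto P(z_{t,i}\in\cdot\mid z_{x,i}=z)$ is nonconstant and locally Lipschitz in total variation. Then (A1) and (A2) hold, and the trimmed pairs are prime. They form the only factorization into $k$ factors if and only if no two are Gaussian with equal correlation.

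The proof is in Appendix E. The corollary covers additive noise with any density of bounded variation, including uniform and Laplace noise. The noise law may be unknown, and the factors may be identically distributed.

### 4.2 Identifiability Analysis for Dependent Factors

Suppose $r>0$ almost everywhere, as (1) requires. Let $\mathbb L$ be the space of measurable functions of $\mathbf t$ modulo constants, with convergence in probability. Define
$$\ell=[\log r(\mathbf x,\cdot)]\in\mathbb L,\qquad S_x=\text{the closed support of the law of }\ell.$$
A *period* of a set $S$ is a vector $w\ne0$ with $S+w=S$.

**Theorem 4.2 (Unique edges).** If $S_x$ has no period, any two edge decompositions have a common refinement. Hence an irreducible decomposition is unique up to permutation and $\simeq$, and every other decomposition is a grouping of it.

The set $S_x$ has no period if some edge decomposition satisfies, for every $i$,
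$$\operatorname*{ess\,sup}_z|\phi_i(z,y)-\phi_i(z,y')|<\infty\quad\text{for almost all }(y,y').\tag{2}$$

The proof is in Appendix D. Condition (2) holds if $\phi_i$ is bounded, or uniformly Lipschitz in $y$, or continuous in $z$ on a compact space. The roles of the modalities can be exchanged.

**Corollary 2 (Scalar edges).** Suppose an edge decomposition with $k$ edges satisfies (2), each $\mu_i$ is equivalent to Lebesgue measure on an interval, and each $\phi_i(\cdot,y)$ is locally Lipschitz. Then it is irreducible, and it is the only edge decomposition with $k$ edges.

The proof is in Appendix E.

## 5 From Primes to Practice: Disentanglement in CLIP-like Models

**Optimal embeddings.** Let $s=\langle\mathbf f_x(\mathbf x),\mathbf f_t(\mathbf t)\rangle/\tau$ with bounded finite-dimensional encoders. Center $\mathbf f_x(\mathbf x)$ and project it orthogonally onto the range of $\operatorname{Cov}\mathbf f_t(\mathbf t)$. Call the result $\mathbf e$, and identify the range of its covariance with $\mathbb R^m$. This amounts to two steps of principal component analysis (PCA).

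**Theorem 5.1 (Linear unmixing).** Suppose $\mathcal L(s)=-2I$. Then an irreducible edge decomposition exists and is unique. Moreover, every edge decomposition has the following properties.

1. $\mathbf e=A\,(h_1(z_{x,1}),\dots,h_k(z_{x,k}))$, with $A$ invertible and vector-valued features $h_i(z_{x,i})\simeq z_{x,i}$.
2. There is a unique finest direct-sum decomposition of $\mathbb R^m$ in which the support of $\mathbf e$ is a Cartesian product. Each of its blocks depends on a single $z_{x,i}$, and each $z_{x,i}$ is determined by its blocks.
3. If the $z_{x,i}$ are independent, statement 2 also holds for decompositions of $\mathbf e$ into independent blocks.

So PCA followed by independent subspace analysis is justified with no parametric assumption on the coupling.

**Near-optimal embeddings.** The infimum of $\mathcal L$ need not be attained in finite dimension. Consider encoders with $k$ blocks $(\hat z_{x,i},\hat z_{t,i})$ of any size, and a score that depends only on these blocks. Let $\mathrm{TC}$ be the relative entropy of the joint law of the $k$ pairs with respect to the product of their laws. For fixed $\lambda>0$, put $\mathcal J=\mathcal L+\lambda\,\mathrm{TC}$.

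**Theorem 5.2 (Stability).** Let $I<\infty$, and take a sequence of such encoders and scores with $\mathcal J\to-2I$. Every subsequence has a further subsequence along which, for some factorization $(z_{x,i},z_{t,i})_{i\le k}$ with trivial factors allowed,
$$\mathbb E[h\mid\hat z^{\,n}_{x,i}]\to\mathbb E[h\mid z_{x,i}]\ \text{ in }L^2\quad\text{for all }h\in L^2(\mathcal X)\text{ and all }i,\tag{3}$$
and likewise for $\mathbf t$.

Suppose also that (A2) holds, there are exactly $k$ primes, all $n_\rho\le1$, and $\liminf_nI(\hat z^{\,n}_{x,i};\hat z^{\,n}_{t,i})>0$ for each $i$. Then, after permuting the blocks for each $n$, the whole sequence converges to the primes in the sense of (3).

Both proofs are in Appendix F. Equation (3) says that each block eventually carries all of one factor and nothing of the others. Such sequences exist: quantize each prime and choose scores as in the proof of Proposition 3.1.

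## 6 Worked Examples and Sharpness

**(A2) is needed.** Let $\mathbf x=\mathbf t=(b_1,b_2)$ be two independent fair bits. Both $(b_1,b_2)$ and $(b_1,b_1\oplus b_2)$ give prime factorizations.

**(A1) is needed.** Let $\Gamma$ be the compact dual of the discrete group $\mathbb Z[1/2]$, with its natural embedding of $\mathbb R$. Let $\mathbf x$ be Haar distributed on $\Gamma^2$, and let $\mathbf t=\mathbf x+\varepsilon$ with independent $\varepsilon\sim N(0,\mathrm{Id}_2)$. The character indexed by $q\in\mathbb Z[1/2]^2$ is an eigenfunction of $K$ with eigenvalue $e^{-|q|^2/2}$. Hence the pair is minimal and satisfies (A2).

The two coordinates give one factorization, and their sum and difference give another. Each $x_i$ is independent of each of $x_1\pm x_2$. If Theorem 4.1 held, all primes would therefore be Gaussian, and $KK^*$ would have an unbounded eigenfunction. But every circle centered at $0$ contains finitely many points of $\mathbb Z[1/2]^2$, because $4\mid a^2+b^2$ forces $a$ and $b$ to be even. So every eigenfunction is a finite sum of characters and is bounded.

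**Aperiodicity is needed.** Let $\mathbf z_t=\mathbf z_x+\varepsilon$ on $\mathbb R^2$, with standard normal noise and any positive prior density. Every rotation gives an irreducible edge decomposition. On a box, however, Corollary 2 applies to $\phi_i=-c|z_{x,i}-z_{t,i}|^\alpha$ for all $c>0$ and $\alpha\ge1$. This includes $\alpha=2$, which the convex-body analysis of Liu et al. excludes, although their simulations succeed there.

**The spherical model is one prime.** In the von Mises–Fisher model, $\mathbf e$ is uniform on a sphere. If the sphere were a nontrivial linear Cartesian product, the ball would be one too, and its boundary would contain a segment. By Theorem 5.1 this model has one edge and hence one prime. It therefore cannot explain the success of ICA on CLIP.

## 7 Conclusion and Discussions

Paired data with finite mutual information and no shared variable have canonical independent factors, and Gaussian rotations are the only ambiguity. Uniqueness extends to dependent factors under aperiodicity, and MMCL gives access to both decompositions.

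The results concern population distributions, and Theorem 5.2 gives no rate. As in Liu et al., the coupled variables must be recoverable from the observations. We do not claim that aperiodicity is necessary in every instance. How many primes a real dataset has is an empirical question.

# Appendix

## A Related Work

**Multimodal contrastive representation learning.** Von Kügelgen et al. (2021) and Daunhawer et al. (2023) identify exactly shared variables as one block. Zimmermann et al. (2021), Matthes et al. (2023) and Liu et al. (2026) obtain affine or component-wise recovery when the score matches a known distance. Matthes et al. also allow arbitrary marginals. When the coupling is unknown, as it is here, component-wise bijections are an unavoidable ambiguity.

**Nonlinear ICA and causal representation learning.** The closest predecessor of Theorem 4.1 is Gresele et al. (2019), who assume scalar factors, smooth invertible mixing and a rank condition on derivatives of the log-density. Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023) give sufficient conditions for time series. To our knowledge, no earlier work proves existence of the factors, or finds the exact ambiguity, under measurable mixing on general spaces.

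Model (1) is closest to that of Morioka and Hyvärinen (2024). They, Sun et al. (2025) and Benhamza et al. (2026) resolve denser cross-modal graphs under smoothness and rank or sparsity conditions. Theorem 4.2 needs no such conditions, but it treats a connected component of such a graph as one vector-valued edge.

**Origins of the techniques.** Separating sources through product eigenfunctions is due to Singer (2006) and Sprekeler et al. (2014), and Lemma 3 builds on that idea. Lemma 4 is a Hilbert-space form of the uniqueness theorem for linear independent subspaces (Gutch and Theis, 2012), and it uses the Hessian method of that literature. Refinement through commuting projections follows Cunningham (1960) and McKenzie (1971). Additive structure in CLIP embeddings was studied by Trager et al. (2023), and identification from product supports by Ahuja et al. (2023). Factorization theorems of a similar shape hold for metric spaces (Foertsch and Lytchak, 2008) and metric measure spaces (Evans and Molchanov, 2017).

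## B Preliminary Proofs

We use the following fact repeatedly.

$(*)$ *If $\mathcal A_i$ are independent σ-fields, $\mathcal A_i'\subseteq\mathcal A_i$ and $\bigvee\mathcal A_i'=\bigvee\mathcal A_i$, then $\mathcal A_i'=\mathcal A_i$.*

Indeed, every $f\in L^2(\mathcal A_i)$ equals $\mathbb E[f\mid\bigvee_j\mathcal A'_j]=\mathbb E[f\mid\mathcal A_i']$.

**Lemma 1.** In a model with independent pairs, let $\mathcal X_i,\mathcal T_i$ be the minimal σ-fields of pair $i$. Then $\mathcal X=\bigvee\mathcal X_i$ and $\mathcal T=\bigvee\mathcal T_i$. Hence trimming each pair to $(\mathcal X_i,\mathcal T_i)$ gives a factorization, and every factor of a factorization is minimal. In particular, a factor whose two sides are independent is trivial.

*Proof.* Finite products $\prod h_i(z_{t,i})$ of bounded functions span a dense subspace of $L^2(\mathbf z_t)$, and $K\prod h_i=\prod K_ih_i$, where $K_i$ is the operator of pair $i$. This and its mirror image prove the first claim. The rest follows from $(*)$. ∎

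*Proof of Proposition 3.1.* Let $Z_x=\mathbb E_{P_t}e^s$ and $Z_t=\mathbb E_{P_x}e^s$. Let $Q_1,Q_2$ have densities $e^s/Z_x$ and $e^s/Z_t$ with respect to $P_x\otimes P_t$. Then
$$\mathcal L(s)+2I=\mathrm{KL}(P\|Q_1)+\mathrm{KL}(P\|Q_2)\ge0.$$
Equality means $r=e^s/Z_x(x)=e^s/Z_t(t)$, which forces $Z_x$ and $Z_t$ to be constant.

For the infimum, recall that $I$ is the supremum of the mutual information over finite quantizations. On finite alphabets, use the logarithm of the density ratio clipped below at $-n$, and let $n\to\infty$. ∎

## C The Proof of Theorem 4.1

Assumptions (A1) and (A2) pass to functions of $\mathbf x$ and $\mathbf t$. We may therefore assume that $(\mathbf x,\mathbf t)$ is itself minimal, and every factor satisfies both assumptions.

**Proof sketch.** Step I makes $K$ compact. Step II turns factorizations into projections. Step III shows that these commute up to a Gaussian subspace. Steps IV and V diagonalize them.

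### Step I: Reduction to a compact operator

**Lemma 2.** There is a law $\tilde P$, equivalent to $P$, that is minimal, satisfies (A1) and (A2), and has a Hilbert–Schmidt operator $K$. It has the same factorizations, primes and Gaussian factors as $P$. Correlations correspond by the bijection $\rho=2\tilde\rho/(1+\tilde\rho^2)$ of $(0,1)$, and normal coordinates are rescaled by a constant depending only on $\rho$.

*Proof.* The operator $R:L^2(P_t)\to L^2(P_x)$ with kernel $\sqrt r$ is Hilbert–Schmidt. Let $c=\|R\|$, and take real unit vectors with $Rv=cu$ and $R^*u=cv$. Then
$$c=\langle u,Rv\rangle\le\langle|u|,R|v|\rangle\le c.$$
Hence $u(\mathbf x)v(\mathbf t)\ge0$ almost surely, $R|v|=c|u|$, and $R^*|u|=c|v|$. The last two identities show that, almost surely, $u(\mathbf x)=0$ exactly when $v(\mathbf t)=0$. So $\operatorname{sign}u(\mathbf x)=\operatorname{sign}v(\mathbf t)$, and this is a nonzero constant by (A2).

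Two functions of strict constant sign cannot be orthogonal. So $c$ is a simple singular value, we may take $u,v>0$, and $(u,v)$ is the only strictly positive unit singular pair.

Define $\tilde P=c^{-1}u\sqrt r\,v\,(P_x\otimes P_t)$. It is equivalent to $P$, with marginals $u^2P_x$ and $v^2P_t$, so it satisfies (A1) and (A2). Its density ratio $\tilde r=\sqrt r/(cuv)$ obeys
$$P=c^2\,\tilde r^{\,2}\,(\tilde P_x\otimes\tilde P_t).\tag{4}$$
Thus $\tilde r$ is square integrable. By (4), $P(dt\mid x)\propto\tilde r(x,t)^2\tilde P_t(dt)$ is a function of $\tilde P(dt\mid x)$, and symmetrically. So $\tilde P$ is minimal.

If $P=P_1\otimes P_2$, then $(u_1u_2,v_1v_2)$ is a positive singular pair of $R$, so $\tilde P=\tilde P_1\otimes\tilde P_2$. If $\tilde P$ is a product, then so is $P$, by (4). A countable family is independent exactly when each member is independent of the rest. Hence factorizations and primes agree.

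Finally, let $Q$ be standard bivariate normal with correlation $\tilde\rho$ and density ratio $q$. Then $q^2(Q_x\otimes Q_t)$ has Lebesgue density proportional to
$$\exp\left(-\frac{(1+\tilde\rho^2)(x^2+t^2)-4\tilde\rho\,xt}{2(1-\tilde\rho^2)}\right).$$
This is normal with equal variances and correlation $2\tilde\rho/(1+\tilde\rho^2)$. By (4), if $\tilde P=Q$ then $P$ is this law. Conversely, if $P$ is this law, then $\sqrt{dQ_x/dP_x}$ and $\sqrt{dQ_t/dP_t}$ form a positive singular pair of $R$, which gives $\tilde P=Q$. Apply this to each factor. ∎

From now on we assume that $K$ is compact.

### Step II: A canonical linear space

Let $1=\lambda_0>\lambda_1>\cdots$ be the distinct positive singular values of $K$. Let $E_k\subset L^2(\mathcal X)$ be the corresponding finite-dimensional singular spaces. By (A2), $E_0$ consists of the constants. Define
$$\mathcal X^k=\sigma(E_0,\dots,E_k),\qquad V_k=\{f-\mathbb E[f\mid\mathcal X^{k-1}]:f\in E_k\}\quad(k\ge1).$$
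Define $W_k\subset L^2(\mathcal T)$ in the same way. Let $V$ and $W$ be the closed spans of the $V_k$ and of the $W_k$. Let $H$ be the closure of $V+W$ in real $L^2(P)$. Its elements are centered.

Since $\mathcal X^k=\mathcal X^{k-1}\vee\sigma(V_k)$, we have $\sigma(V)=\mathcal X$, and similarly $\sigma(W)=\mathcal T$. In particular, $V\ne0$ for a nontrivial minimal pair.

**Lemma 3.** For any factorization into two factors, $V_k=V_k^{(1)}\oplus V_k^{(2)}$. Here $V_k^{(i)}$ is the space built from factor $i$ alone at the singular value $\lambda_k$, or zero if that value does not occur. The same holds for $W_k$.

*Proof.* We have $K=K_1\otimes K_2$. If $E^{(i)}(\alpha)$ denotes the singular space of $K_i$ at $\alpha$, then
$$E_k=\bigoplus_{\alpha\beta=\lambda_k}E^{(1)}(\alpha)\otimes E^{(2)}(\beta).$$
Hence $\mathcal X^k=\mathcal X_1^k\vee\mathcal X_2^k$, where $\mathcal X_i^k=\sigma(E^{(i)}(\alpha):\alpha\ge\lambda_k)$.

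Suppose $\alpha,\beta<1$. Both are singular values of $K$ exceeding $\lambda_k$, so that summand is $\mathcal X^{k-1}$-measurable and contributes nothing to $V_k$. The remaining summands are $E^{(1)}(\lambda_k)$ and $E^{(2)}(\lambda_k)$. For $f\in E^{(i)}(\lambda_k)$, independence gives $\mathbb E[f\mid\mathcal X^{k-1}]=\mathbb E[f\mid\mathcal X_i^{k-1}]$. ∎

Write $\varphi(h)=\mathbb Ee^{\mathrm ih}$ and $\bar\Pi=1-\Pi$. A *splitting* is an orthogonal projection $\Pi$ of $H$ that preserves every $V_k$ and $W_k$ and satisfies
$$\varphi(h)=\varphi(\Pi h)\,\varphi(\bar\Pi h)\quad\text{for all }h\in H.\tag{5}$$
Equation (5) says that $\Pi H$ and $\bar\Pi H$ are independent. Splittings are closed under complements, products of commuting members, and strong limits.

By Lemma 3, conditional expectation onto a factor restricts to a splitting $\Pi$, and that factor has σ-fields $\sigma(\Pi V)$ and $\sigma(\Pi W)$. Conversely, any splitting defines a factor by these formulas, and $\bar\Pi$ defines the complementary factor. Thus **factors correspond bijectively to splittings, and primes to minimal nonzero splittings.**

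For a Gaussian factor, Mehler's formula says that the singular functions are the Hermite polynomials, with singular values $\rho^n$. The polynomial of degree one already generates the σ-field. Therefore
$$\Pi V=\mathbb R\gamma_x,\qquad\Pi W=\mathbb R\gamma_t.\tag{6}$$
By Lemma 3, a Gaussian factor is prime.

### Step III: Commutators are Gaussian

**Lemma 4.** Let $\Pi,\Pi'$ be splittings, $C=\Pi\Pi'-\Pi'\Pi$ and $N=\overline{\operatorname{ran}C}$. Then every element of $N$ is normally distributed, and the orthogonal projection onto $N$ is a splitting.

*Proof.* For $\|h\|<1$ we have $|\varphi(h)-1|<1/2$. So the principal logarithm $\psi=\log\varphi$ is defined there, and $\psi(h)=\psi(\Pi h)+\psi(\bar\Pi h)$. Second moments are finite, so
$$B_h(a,b)=\partial_a\partial_b\psi(h)+\langle a,b\rangle$$
is a bounded bilinear form, and $B_0=0$. Differentiating twice gives
$$B_h(a,b)=B_{\Pi h}(\Pi a,\Pi b)+B_{\bar\Pi h}(\bar\Pi a,\bar\Pi b).$$
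Consequently $B_{\Pi h}(a,b)=B_h(\Pi a,b)=B_h(a,\Pi b)$, since each equals $B_{\Pi h}(\Pi a,\Pi b)$. The same holds for $\Pi'$. Therefore
$$B_h(\Pi\Pi'a,b)=B_{\Pi h}(\Pi'a,b)=B_{\Pi h}(a,\Pi'b)=B_h(\Pi a,\Pi'b)=B_h(\Pi'\Pi a,b).$$
So $B_h(n,\cdot)=0$ for $n\in N$, and $\psi(\theta n)=-\theta^2\|n\|^2/2$ for small real $\theta$. Thus $n$ has the moments of a normal variable, and is normal.

We next prove that $N$ is independent of $N^\perp$. Since $\Pi C=C\bar\Pi$ and $\Pi'C=C\bar\Pi'$, both projections preserve $N$ and $N^\perp$. Since $C$ is skew-adjoint, $N^\perp=\ker C$, so they commute on $N^\perp$.

Write $\Pi_1=\Pi$ and $\Pi_2=\bar\Pi$, and similarly for $\Pi'$. Put $T_{ij}=\Pi'_j\Pi_i$ and $H_{ij}=\Pi_iH\cap\Pi_j'H\subseteq N^\perp$. For $w\in N^\perp$ and $n\in N$, let $F(w,n)=\varphi(w+n)/\varphi(n)$. The denominator is nonzero because $n$ is normal. Applying (5) twice gives
$$F(w,n)=\prod_{i,j}F(T_{ij}w,T_{ij}n),\qquad T_{ij}w\in H_{ij}.\tag{7}$$

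If $w\in H_{ij}$, then (7) reduces to $F(w,n)=F(w,T_{ij}n)$, because $F(0,\cdot)=1$. Von Neumann's alternating projection theorem says that $T_{ij}^m$ converges strongly to the projection onto $H_{ij}$. Hence $T_{ij}^mn\to0$, and $F(w,n)=\varphi(w)$.

For general $w\in N^\perp$, (7) now gives $F(w,n)=\prod\varphi(T_{ij}w)=\varphi(w)$. This is the required independence.

Finally, $C$ preserves the finite-dimensional space $V_k$, so $V_k=CV_k\oplus(V_k\cap\ker C)$. Thus the projection onto $N$ preserves $V_k$, and likewise $W_k$. ∎

### Step IV: Existence

Write $p_N$ for the orthogonal projection onto a closed subspace $N$. Call a splitting *normal* if its range consists of normal variables. Let $G$ be the closed span of the ranges of all normal splittings.

*The projection $p_G$ is a normal splitting.* A closed subspace consists of normal variables and is independent of its orthogonal complement exactly when $\varphi(h)e^{\|h\|^2/2}$ is invariant under translation by that subspace. This property passes to closed spans. Also, $p_{V_k}$ and $p_{W_k}$ commute with every splitting. They therefore preserve $G$ and commute with $p_G$.

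*Every splitting $\Pi$ commutes with $p_G$.* By Lemma 4, the commutator has range in $G$. Hence $(1-p_G)\Pi p_G=0$, and taking adjoints proves the claim.

*The non-Gaussian primes.* Let $M=H\ominus G$. The splittings with range in $M$ commute, since their commutators have range in $M\cap G=0$. They preserve the finite-dimensional spaces $p_MV_k$ and $p_MW_k$, whose span is dense in $M$. So $M$ is the orthogonal sum of their nonzero joint eigenspaces $M_j$, and there are at most countably many of these.

Each $M_j$ is the intersection of the ranges of those splittings in this family that contain it. By separability, countably many suffice. Thus $p_{M_j}$ is a strong limit of products of commuting splittings, and is itself a splitting. It is minimal by construction, so it defines a prime. By (6), this prime is not Gaussian.

*The Gaussian primes.* Let $\Pi$ be any normal splitting. By joint normality, $K$ restricts to the orthogonal projection $\Pi W\to\Pi V$. This map is compact, with norm at most $\lambda_1<1$.

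It is injective. Otherwise, a nonzero $h\in\Pi W$ orthogonal to $\Pi V$ would split off as a factor $(0,h)$, contrary to Lemma 1. Its adjoint is injective for the same reason.

The singular value decomposition therefore gives orthonormal bases $(\gamma_{x,l})$ of $\Pi V$ and $(\gamma_{t,l})$ of $\Pi W$ with
$$\mathbb E[\gamma_{x,l}\gamma_{t,l'}]=\rho_l\delta_{ll'},\qquad0<\rho_l<1.$$
So the factor defined by $\Pi$ is a product of independent Gaussian factors.

Taking $\Pi=p_G$ and adding the $M_j$ gives a prime factorization. Applying this result to each factor of a given factorization completes part 1.

### Step V: Uniqueness

Let $(\Pi_i)$ be the splittings of a prime factorization. They are mutually orthogonal. Their finite sums are the conditional expectations onto finitely many factors, so $\sum_i\Pi_i=1$ by martingale convergence.

Each $\Pi_i$ commutes with $p_G$ and is minimal, so its range lies in $M$ or in $G$. In the first case the range is a single $M_j$. Every $M_j$ occurs exactly once, because the $\Pi_i$ sum to $1$. This proves part 2.

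In the second case, Step IV shows that the prime is a single Gaussian factor. By (6), the normal coordinates of these primes form orthonormal bases of $p_GV$ and $p_GW$, with $K\gamma_{t,i}=\rho_i\gamma_{x,i}$. The $\gamma_{t,i}$ with $\rho_i=\rho$ are thus an orthonormal basis of the singular space of $K|_{p_GW}$ at $\rho$.

That space is finite-dimensional and does not depend on the factorization. Two such bases differ by an orthogonal matrix, and applying $K/\rho$ gives the same matrix on the other side. Conversely, a common rotation preserves the joint law of these Gaussian pairs. This proves part 3. ∎

## D The Proof of Theorem 4.2

Let a set $S\ni0$ span a vector space. Call a linear projection $\Pi$ a *product projection* if $\Pi s+\bar\Pi s'\in S$ for all $s,s'\in S$.

**Lemma 5.** If $S$ has no period, any two product projections commute.

*Proof.* Take $s\in S$ and $b,b'\in\bar\Pi S$. Both $\Pi s+b$ and $\Pi s+b'$ lie in $S$. Hence $S$ contains
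$$y=\Pi'(\Pi s+b)+\bar\Pi'(\Pi s+b')=\Pi s+b'+\Pi'(b-b'),$$
and also $\Pi y+\bar\Pi s=s+\Pi\Pi'(b-b')$. Exchanging $b$ and $b'$ shows that translation by $\Pi\Pi'(b-b')$ maps $S$ onto itself, so this vector is zero.

Taking $b'=0$ gives $\Pi\Pi'\bar\Pi=0$. Exchanging $\Pi$ and $\bar\Pi$ gives $\bar\Pi\Pi'\Pi=0$. So $\Pi\Pi'=\Pi\Pi'\Pi=\Pi'\Pi$. ∎

Fix $s_0\in S_x$, and put $S=S_x-s_0$ and $D=\operatorname{span}S$. Call a finite family of variables *quasi-independent* if its joint law is equivalent to the product of its marginals. This property passes to functions of the individual members.

### Step I: Edges give product projections

In (1), the $z_{x,i}$ are quasi-independent, and so are the $z_{t,i}$. Supports and convergence in probability depend only on null sets, so we compute them under $\bigotimes\mu_i$ and $\bigotimes\nu_i$.

Let $\mathbb L_i\subset\mathbb L$ consist of the functions of $z_{t,i}$. A sequence $h_n$ tends to $0$ in $\mathbb L$ exactly when $h_n(\mathbf t)-h_n(\mathbf t')\to0$ in probability, where $\mathbf t'$ is an independent copy. For independent symmetric variables $Y_j$,
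$$\Pr(|Y_i|>c)\le2\Pr\Big(\Big|\sum_jY_j\Big|>c\Big).$$
The spaces $\mathbb L_i$ are complete. It follows that addition maps $\prod_i\mathbb L_i$ homeomorphically onto a closed subspace of $\mathbb L$.

By (1), $\log r=\sum_i\phi_i+\alpha(\mathbf x)+\beta(\mathbf t)$ for some functions $\alpha,\beta$. So $\ell=[\beta]+\sum_i\ell_i$, where $\ell_i=[\phi_i(z_{x,i},\cdot)]\in\mathbb L_i$. The support of $(\ell_i)_i$ is the product of the individual supports. Therefore $S=S_1+\dots+S_k$, with $0\in S_i\subset\mathbb L_i$.

Thus $D=\bigoplus D_i$, where $D_i=\operatorname{span}S_i$. The coordinate projections $\Pi_i$ are continuous product projections.

### Step II: The projections determine the components

The variable $\ell$ and the conditional law of $\mathbf t$ given $\mathbf x$ determine each other. So $\mathcal X=\sigma(\ell)=\bigvee_i\sigma(\ell_i)$.

We use the standard fact that a measurable map into $\mathbb L$ has a jointly measurable representative. It gives
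$$\log r(x,t)=\kappa(x,t)+\alpha'(x)+s_0(t),$$
where $\kappa$ depends on $t$ only through $\sigma(D)$. Hence $P(dx\mid t)\propto e^{\kappa+\alpha'}P_x(dx)$ is $\sigma(D)$-measurable. Every element of $D$ is also $\mathcal T$-measurable. So $\mathcal T=\sigma(D)=\bigvee_i\sigma(D_i)$.

Minimality has not been used so far, and these formulas describe how to trim a model of the form (1). For a minimal model, $(*)$ gives
$$z_{x,i}\simeq\Pi_i(\ell-s_0),\qquad\sigma(z_{t,i})=\sigma(D_i).\tag{8}$$

### Step III: The common refinement

Let a second decomposition have projections $\Pi_j'$. By Lemma 5 they commute with the $\Pi_i$, so $D=\bigoplus_{i,j}D_{ij}$, where $D_{ij}=D_i\cap D_j'$. Put $z_{x,ij}=\Pi_i\Pi_j'(\ell-s_0)$, and let $z_{t,ij}$ generate $\sigma(D_{ij})$. By (8), grouping these pairs by rows gives the first decomposition, and grouping by columns gives the second.

In each modality the rows are quasi-independent. Within a row, the entries are functions of distinct components of the second decomposition, so they are quasi-independent too. Hence the whole array is quasi-independent.

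Choose a jointly measurable representative $\phi_{ij}(z_{x,ij},z_{t,ij})$ of the $D_{ij}$-valued variable $z_{x,ij}$. Since $\ell-s_0=\sum_{i,j}z_{x,ij}$, the function $\log r$ equals $\sum\phi_{ij}$ plus a function of each modality alone. Together with quasi-independence, this is the form (1). So the array is a common refinement.

### Step IV: Condition (2)

Let $\omega(t,t')$ be the sum of the essential suprema in (2). The inequality $|h(t)-h(t')|\le\omega(t,t')$, required almost everywhere, is preserved by limits in $\mathbb L$. Hence every $s\in S$ satisfies $|s(t)-s(t')|\le2\omega(t,t')$ almost everywhere.

A period $w$ would have $nw\in S$ for every integer $n$. This forces $w$ to be constant, that is, $w=0$ in $\mathbb L$. ∎

## E The Proofs of Corollaries 1 and 2

**Lemma 6.** If $z$ has a law equivalent to Lebesgue measure on an interval, no two nonconstant locally Lipschitz functions $u_1(z),u_2(z)$ are quasi-independent.

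*Proof.* The set $\{u_j'\ne0\}$ has positive measure. By the area formula, it meets the preimage of any null set in a null set. So the law of $u_j(z)$ has a nonzero absolutely continuous part, and so does the product of the two laws. But the joint law lives on a locally Lipschitz curve, which has area zero. ∎

*Proof of Corollary 1.* Consider one pair, and let $p_z$ be the conditional law of $z_{t,i}$ given $z_{x,i}=z$. If $B$ is null for the law of $z_{t,i}$, then $p_z(B)=0$ for almost all $z$, and by continuity for all $z$. This gives (A1). If $\{z_{t,i}\in B\}$ is a shared event, then $p_z(B)$ is continuous and $\{0,1\}$-valued, hence constant. This gives (A2).

Assumption (A1) passes to finite products. So does (A2), since it is equivalent to strong convergence of $(KK^*)^n$ to the projection onto constants.

Suppose a trimmed pair splits into two nontrivial factors. For $j=1,2$, choose a bounded function $h_j$ of the text side of factor $j$ with $Kh_j$ nonconstant. The functions $u_j(z)=\int h_j\,dp_z$ are independent and locally Lipschitz, contrary to Lemma 6.

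So the pairs are prime. By Theorem 4.1, every factorization into $k$ factors is then prime, and the criterion follows. ∎

*Proof of Corollary 2.* Suppose a refinement splits edge $i$ into two nontrivial edges. Fixing generic values of the other coordinates shows that $\phi_i=\phi_1'+\phi_2'$, up to functions of one modality. Write $z_{t,i}\simeq(y_1,y_2)$. For almost every $(y_1,y_1',y_2)$, the function
$$u_1(z)=\phi_i(z,(y_1,y_2))-\phi_i(z,(y_1',y_2))$$
is locally Lipschitz and almost everywhere a function of the first new image component. By (8), it is nonconstant for a set of choices of positive measure.

Construct $u_2$ in the same way. These functions are quasi-independent, contrary to Lemma 6. So the decomposition is irreducible, and Theorem 4.2 applies. ∎

## F The Proofs for Section 5

### F.1 The Proof of Theorem 5.1

By Proposition 3.1, $\log r=s+\text{const}$. The map $\iota(y)=[\langle y,\mathbf f_t\rangle/\tau]$ is linear and injective on $\mathbb R^m$, and $\ell-\iota(\mathbf e)$ is a fixed element of $\mathbb L$. So $\iota$ identifies $\mathbb R^m$ with $D$, and a translate of the support of $\mathbf e$ with $S$. This set is bounded, so it has no period.

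The decomposition with one edge exists because $r>0$. By (8), every decomposition has at most $m$ nontrivial edges. Hence an irreducible one exists, and it is unique by Theorem 4.2. Equation (8) also gives $\Pi_i\mathbf e\simeq z_{x,i}$. Choosing a basis of each $D_i$ proves statement 1.

By Lemma 5, product projections commute. They are closed under complements, and also under products, because
$$\Pi\Pi's+(1-\Pi\Pi')s'=\Pi(\Pi's+\bar\Pi's')+\bar\Pi s'.$$
So they form a finite Boolean algebra that contains every $\Pi_i$. Its atoms give statement 2.

A projection for which $\Pi\mathbf e$ and $\bar\Pi\mathbf e$ are independent is a product projection. Such projections therefore commute, and they form a Boolean subalgebra. It contains the $\Pi_i$ when the $z_{x,i}$ are independent, and its atoms give statement 3. ∎

### F.2 The Proof of Theorem 5.2

Write $U_i=\hat z^{\,n}_{x,i}$ and $Y_i=\hat z^{\,n}_{t,i}$. Proposition 3.1 gives $\mathcal L\ge-2I(U;Y)$, so
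$$\epsilon_n:=I-I(U;Y)+\mathrm{TC}\to0.$$
Let $\xi=P(\mathbf t\in\cdot\mid\mathbf x)$, and let $\Sigma\subset L^1(P_t)$ be the support of its law. It is a Polish space under the total variation distance $d$. Let $\eta_i$ be the conditional law of $Y_i$ given $U_i$, and let $\Lambda$ be the Markov kernel giving the law of $\mathbf t$ given $Y$. A subscript $*$ denotes the image of a measure.

**Step I: Approximate factorization.** The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\xi\,\|\,\Lambda Y_*\xi)=I(\mathbf x;\mathbf t\mid Y)\le\epsilon_n,$$
$$\mathbb E\,\mathrm{KL}\Big(Y_*\xi\,\Big\|\bigotimes_i\eta_i\Big)\le I(\mathbf x;Y\mid U)+\mathrm{TC}\le\epsilon_n.$$
By Pinsker's inequality $d^2\le\mathrm{KL}/2$, and by taking marginals,
$$d(\xi,\Lambda Y_*\xi),\quad d\Big(Y_*\xi,\bigotimes_i\eta_i\Big),\quad d(Y_{i*}\xi,\eta_i)\ \longrightarrow\ 0\quad\text{in probability}.\tag{9}$$

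**Step II: Limiting pseudometrics.** On $\Sigma$, put $d_i^n(\alpha,\beta)=d(Y_{i*}\alpha,Y_{i*}\beta)$. These pseudometrics are bounded by $d$, so they are equicontinuous. Along a subsequence they converge pointwise to pseudometrics $d_i\le d$.

Let $\xi'$ be an independent copy of $\xi$. Total variation contracts under kernels and is subadditive over products. So (9) gives
$$d(\xi,\xi')\le\sum_id_i^n(\xi,\xi')+o(1)\quad\text{in probability}.$$
Hence $d\le\sum_id_i$ almost everywhere, and by continuity everywhere on $\Sigma^2$.

Fix a dense sequence $(\beta_l)$ in $\Sigma$, and define $z_{x,i}=(d_i(\xi,\beta_l))_l\in[0,1]^{\mathbb N}$. The map $\xi\mapsto\mathbf z_x$ is continuous, and it is injective because $d\le\sum d_i$. An injective Borel map between Polish spaces has a Borel inverse on its image, so $\sigma(\mathbf z_x)=\sigma(\xi)=\mathcal X$.

By (9), $z_{x,i}$ is the limit in probability of
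$$A_i^n=(d(\eta_i,Y_{i*}\beta_l))_l,$$
which is a function of $U_i$. Along a further subsequence, construct $z_{t,i}$ and functions $B_i^n$ of $Y_i$ in the same way.

**Step III: The limit is a factorization.** Since $\mathrm{TC}\to0$, the joint law of the pairs $(A_i^n,B_i^n)$ is within $o(1)$ of a product in total variation. Their limits $(z_{x,i},z_{t,i})$ are therefore independent, and they form a factorization.

To prove (3), it suffices by density to take $h=f(z_{x,i})\,g(z_{x,-i})$ with $f,g$ bounded and continuous, where $-i$ denotes the remaining indices. Replacing $h$ by $f(A_i^n)g(A_{-i}^n)$ changes it by $o(1)$ in $L^2$. The first factor is a function of $U_i$. The conditional mean of the second given $U_i$ tends to $\mathbb Eg(z_{x,-i})$ in $L^2$, because $\mathrm{TC}\to0$. This proves (3), and the text side is symmetric.

**Step IV: No block disappears.** Mutual information is lower semicontinuous under weak convergence. With data processing, this gives
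$$\liminf_nI(U_i;Y_i)\ge I(z_{x,i};z_{t,i}).$$
The right-hand sides sum to $I$. On the other hand,
$$\sum_iI(U_i;Y_i)=I(U;Y)+\mathrm{TC}(U)+\mathrm{TC}(Y)-\mathrm{TC}\le I+\mathrm{TC},$$
where $\mathrm{TC}(U),\mathrm{TC}(Y)\le\mathrm{TC}$ are the corresponding relative entropies within each modality. Hence $I(U_i;Y_i)\to I(z_{x,i};z_{t,i})$ for every $i$.

Under the additional hypotheses, all $k$ limiting factors are therefore nontrivial. By Theorem 4.1 they are the $k$ primes in some order. Convergence in (3) is metrizable, since the $L^2$ spaces are separable. Every subsequence has a further subsequence converging to a permutation of the primes, so the distance to that finite set of permutations tends to zero. ∎
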